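\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\epsilon}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}{Assumption}
\numberwithin{equation}{section}

\title[Robbins-Monro with Recycled Samples]{Improving on the Best Fit Gaussian
via Robbins-Monro with Recycled Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among Gaussians with a fixed covariance, the one closest in relative entropy to
a target measure on a Hilbert space can be computed by a Robbins-Monro iteration
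that draws a fresh sample at each step. We ask what the iteration computes if
its samples are recycled, being refreshed at only $\kappa$ times the step size.
The iterates then need not converge, but the points at which the gradient is
evaluated converge in law. The limit is the target when $\kappa=1$, and it tends
to the best fit Gaussian as $\kappa\to\infty$. Our main result is that, for a
convex potential, the relative entropy of the limit is at most
$(1-\kappa^{-2})^2$ times that of the best fit Gaussian. The factor depends on
neither the dimension nor the potential, and it cannot be lowered below
$(1-\kappa^{-1})^2$. A strict improvement persists for uniformly log-concave
targets. Without log-concavity it can fail, even when the minimization problem
is strongly convex.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu_0=N(0,C_0)$ be a nondegenerate Gaussian on a separable Hilbert space
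$\calH$, and let the target $\mu$ be given by
\begin{equation}
  \frac{d\mu}{d\mu_0}(u)=\frac{1}{Z_\mu}e^{-\Phi(u)}.
\end{equation}
A reference measure with nonzero mean is reduced to this case by a translation.
Pinski, Simpson, Stuart and Weber \cite{PSSW1,PSSW2} proposed to summarize such
a measure by the Gaussian $\nu$ minimizing the relative entropy
$\calR(\nu||\mu)=\E^\nu[\log d\nu/d\mu]$. Simpson and Watkins \cite{SW} held
the covariance at $C_0$, and proved that a truncated Robbins-Monro algorithm
(RM) finds the optimal mean.

That algorithm uses an independent sample of $\mu_0$ at every step. In this
work, we ask what happens when most of each sample is carried over to the next
step. The noise no longer averages out, and as a root finder the algorithm
fails. We show that, for log-concave targets, what it produces instead is a
better approximation of $\mu$ than the Gaussian it was designed to find.

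\subsection{Robbins-Monro and Trust Regions}

We write $\inner{\bullet}{\bullet}$ and $\norm{\bullet}$ for the inner product
and norm of the Cameron-Martin space $\calH^1=C_0^{1/2}\calH$, with
$\norm{x}=\infty$ for $x\notin\calH^1$. For $m\in\calH^1$ and $v\sim\mu_0$, the
objective is
\begin{equation}
  J(m)=\calR(N(m,C_0)||\mu)=\E[\Phi(m+v)]+\tfrac12\norm{m}^2+\log Z_\mu .
\end{equation}
Its gradient in $\calH^1$ is $\E[F(m,v)]$, where
\begin{equation}
  F(m,v)=m+G(m+v),\qquad G=C_0\Phi'.
\end{equation}
Let $m_\star$ be the minimizer, $J_\star=J(m_\star)$, and
$\nu_\star=N(m_\star,C_0)$. We call $\nu_\star$ the best fit Gaussian.

Fix radii $0<r_0<r_1<\ldots\to\infty$ and a point $X_0$ with $\norm{X_0}<r_0$,
and set $\sigma_0=0$. Given steps $a_n$ and samples $v_n\sim\mu_0$, the
expanding trust region algorithm is
\begin{equation}
\label{e:rm}
\begin{split}
  \tilde X_{n+1}&=X_n-a_{n+1}F(X_n,v_n),\\
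  (X_{n+1},\sigma_{n+1})&=\begin{cases}
    (\tilde X_{n+1},\sigma_n),&\|\tilde X_{n+1}\|<r_{\sigma_n},\\
    (X_0,\sigma_n+1),&\text{otherwise}.
  \end{cases}
\end{split}
\end{equation}
In the second case, we say that a truncation occurs at $n+1$. The target enters
only through the values of $G$ at the points
\begin{equation}
  u_n=X_n+v_n .
\end{equation}
For independent $v_n$, under convexity and moment conditions, \cite{SW} shows
that $X_n\to m_\star$ almost surely (a.s.). The law of $u_n$ then tends to
$\nu_\star$.

\subsection{Recycled Samples}

Fix a refresh rate $\kappa>0$. With $v_0,\xi_1,\xi_2,\ldots$ independent samples
of $\mu_0$, let
\begin{equation}
\label{e:recycle}
  v_{n+1}=\rho_{n+1}v_n+\sqrt{1-\rho_{n+1}^2}\,\xi_{n+1},\qquad
  \rho_n=e^{-\kappa a_n}.
\end{equation}
This is the autoregressive update of function space Monte Carlo \cite{CRSW}.
Each $v_n$ still has law $\mu_0$, and $\kappa=\infty$ is the algorithm of
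\cite{SW}. Convergence theorems for RM with Markovian noise, such as
\cite{AMP}, need the noise to mix faster than the iterates move. In
\eqref{e:recycle}, the two time scales are comparable.

We will show that the law of $u_n$ tends to a measure $\mu_\kappa$. At
$\kappa=1$, the limiting dynamics is the preconditioned Langevin equation, which
is known to preserve $\mu$ \cite{HSV}. At other rates, $\mu_\kappa$ comes from
the stationary law of a degenerate, nonreversible diffusion, and we have no
formula for it. Our main result, Theorem \ref{t:entropy}, is that for convex
$\Phi$,
\begin{equation}
\label{e:main}
  \calR(\mu_\kappa||\mu)\le\left(1-\frac{1}{\kappa^2}\right)^2 J_\star .
\end{equation}
Thus every finite rate $\kappa>1/\sqrt2$ improves on the best fit Gaussian by a
universal factor. The target need not be close to a Gaussian. By contrast, with
independent samples the relative entropy of the law of $u_n$ is at least
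$J_\star$, whatever the step sizes; see Proposition \ref{p:fresh}.

Other bridges between variational approximation and sampling have been built in
finite dimensions. Markov transitions are inserted into the variational family
in \cite{SKW}, and the transient behavior of the two approaches is compared in
\cite{HM}. The closest work is that of Domke \cite{Domke}, who adds Langevin
noise to the variational parameters and outputs a mixture of Gaussians. The
error bound there is a normalizing integral over the parameters. The target is
recovered by shrinking the variances to zero, which in infinite dimensions makes
the components singular to $\mu$. Here the covariance and the update
\eqref{e:rm} are unchanged, and the gain comes from the dependence between $X_n$
and $v_n$. We are not aware of an earlier interpolation with a guarantee of the
form \eqref{e:main}.

\subsection{Outline}

Section \ref{s:convergence} gives our assumptions and proves convergence in law
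of the truncated algorithm. The relative entropy bounds are in Section
\ref{s:kl}. The examples of Section \ref{s:examples} limit how far
\eqref{e:main} can be improved, and show that convexity of $J$ alone is not
enough. Section \ref{s:disc} lists what remains open.

\section{Convergence with Recycled Samples}
\label{s:convergence}

Let $(\calB,|\bullet|)$ be a separable Banach space, continuously embedded in
$\calH$, which has full $\mu_0$ measure and in which $\calH^1$ is dense. The
embedding of $\calH^1$ in $\calB$ is then continuous, and $G(u)\in\calH^1$ is
defined by $\inner{G(u)}{h}=\Phi'(u)h$. We work under three assumptions.

\begin{assume}
\label{a:growth}
$\Phi\in C^1(\calB)$, $Z_\mu<\infty$, and there are $K,q\geq 0$ such that
\[
  \norm{\Phi'(x)-\Phi'(y)}_{\calB^*}\le K(1+|x|+|y|)^q|x-y|,\qquad x,y\in\calB.
\]
\end{assume}

\begin{assume}
\label{a:convex}
There is $\theta\in[0,1)$ such that, for $u\in\calB$ and $h\in\calH^1$,
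\[
  \Phi(u+h)\ge\Phi(u)+\inner{G(u)}{h}-\tfrac{\theta}{2}\norm{h}^2 .
\]
\end{assume}

\begin{assume}
\label{a:steps}
The steps are positive, with $\sum a_n=\infty$ and $\sum a_n^2<\infty$.
\end{assume}

Assumption \ref{a:convex} says that $\mu$ is uniformly log-concave, and
$\theta=0$ means that $\Phi$ is convex. It is a pointwise version of a condition
that \cite{SW} imposes only after averaging over $v$. With $\alpha=1-\theta$, it
gives
\begin{equation}
\label{e:monotone}
  \inner{F(x,v)-F(y,v)}{x-y}\ge\alpha\norm{x-y}^2 .
\end{equation}
In particular, $J$ is strongly convex, so $m_\star$ exists and is unique.

Let $w$ be a $\calB$ valued Wiener process with $w(1)\sim\mu_0$, and let
$v(t)=e^{-\kappa t}w(e^{2\kappa t})$, $t\in\R$, be the stationary
Ornstein-Uhlenbeck process of rate $\kappa$. We realize \eqref{e:recycle} as
\[
  v_n=v(t_n),\qquad t_n=a_1+\dots+a_n .
\]
Between truncations, \eqref{e:rm} is then the Euler scheme for
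\begin{equation}
\label{e:ode}
  \dot m(t)=-F(m(t),v(t)).
\end{equation}
Lemma \ref{l:stationary} below provides a stationary solution $m(t)$. We define
\begin{equation}
  u(t)=m(t)+v(t),\qquad \mu_\kappa=\text{law of }u(0).
\end{equation}

\begin{thm}
\label{t:convergence}
Under Assumptions \ref{a:growth}--\ref{a:steps}, for every $\kappa>0$,
$\norm{X_n-m(t_n)}\to0$ in probability. Consequently, the law of $u_n$ converges
weakly to $\mu_\kappa$. For bounded Lipschitz $\varphi:\calB\to\R$, we also have
\[
  \frac1{t_n}\sum_{k=0}^{n-1}a_{k+1}\varphi(u_k)\to\E^{\mu_\kappa}[\varphi]
  \quad\text{in probability}.
\]
\end{thm}

The proof in \cite{SW} begins by showing that the truncations stop. We cannot
follow that route, since $m(t)$ may be unbounded in time. We show instead that
truncations become rare, whatever the radii. First, we construct $m$.

\begin{lem}
\label{l:stationary}
Equation \eqref{e:ode} has a unique solution on $\R$ with
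$\sup_t\E\norm{m(t)}<\infty$. The value $m(t)$ is a fixed measurable function of
$(v(t+\tau))_{\tau\le0}$, so $(m,v)$ is stationary and ergodic. Moreover,
\begin{equation}
\label{e:Y}
  \norm{m(t)}\le Y(t)=\int_{-\infty}^te^{-\alpha(t-\tau)}\norm{G(v(\tau))}d\tau,
\end{equation}
all moments of $\sup_{0\le t\le1}\norm{m(t)}$ are finite, and for $h>0$,
\begin{equation}
\label{e:consistency}
  \E\norm{m(t+h)-m(t)+hF(m(t),v(t))}^2\le Ch^3 .
\end{equation}
\end{lem}

\begin{proof}
There are two steps.
\begin{enumerate}[\upshape 1.]
\item By Assumption \ref{a:growth} and Fernique's theorem, the stationary
process $Y$ has all moments. Let $m^T$ solve \eqref{e:ode} with $m^T(-T)=0$.
Taking $y=0$ in \eqref{e:monotone},
\[
  \tfrac12\tfrac{d}{dt}\|m^T\|^2\le-\alpha\|m^T\|^2+\|m^T\|\norm{G(v)}.
\]
Hence $m^T$ exists for all $t\ge -T$ and obeys \eqref{e:Y}. By
\eqref{e:monotone}, any two solutions approach each other at rate $\alpha$. This
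gives uniqueness. It also gives, for $T'>T$,
\[
  \|m^{T'}(t)-m^T(t)\|\le e^{-\alpha(t+T)}Y(-T).
\]
So $m^T(t)$ converges in $L^1(\Prob)$ as $T\to\infty$. Along integer $T$, the
convergence is a.s.\ locally uniform. The limit is a solution. It depends only
on the past of $v$, and its construction commutes with time shifts.

\item The moment bound follows from $\sup_{[0,1]}Y\le e^{\alpha}Y(1)$. In every
$L^p(\Prob)$, $|v(h)-v(0)|=O(h^{1/2})$ and $\norm{m(h)-m(0)}=O(h)$. Assumption
\ref{a:growth}, H\"older's inequality and stationarity then give
\[
  \E\norm{F(m(h),v(h))-F(m(0),v(0))}^2\le Ch .
\]
Integrating in time yields \eqref{e:consistency}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Convergence}

\begin{proof}[Proof of Theorem \ref{t:convergence}]
Write $m_n=m(t_n)$, $e_n=X_n-m_n$ and $\tilde e_n=\tilde X_n-m_n$. The argument
has five steps.
\begin{enumerate}[\upshape 1.]
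\item For $T\ge0$, define
\[
  S_T(t)=\sup_{\tau\le t-T}e^{-\alpha(t-\tau)/2}\left(r_0+\norm{m(\tau)}\right),
  \qquad S=1+S_0 .
\]
These processes are stationary. Splitting the supremum into unit intervals and
using Lemma \ref{l:stationary}, the $L^p(\Prob)$ norm of $S_T(t)$ is at most
$C_pe^{-\alpha T/2}$. Directly from the definition,
\begin{equation}
\label{e:S}
  \norm{m(t)}\le S(t),\qquad
  S(\tau)\le e^{\alpha T/2}S(t)\quad\text{for }t-T\le\tau\le t .
\end{equation}

\item Let $a=a_{n+1}$ and $d_n=F(X_n,v_n)-F(m_n,v_n)$. By \eqref{e:consistency},
\[
  \tilde e_{n+1}=e_n-ad_n+a\eta_n,\qquad \E\norm{\eta_n}^2\le Ca .
\]
Expanding the square and using \eqref{e:monotone},
\[
  \norm{\tilde e_{n+1}}^2\le(1-\alpha a)\norm{e_n}^2
  +(a/\alpha+2a^2)\norm{\eta_n}^2+2a^2\norm{d_n}^2 .
\]
For an integer $c\ge0$, put
\[
  \eps_n(c)=(a/\alpha+2a^2)\norm{\eta_n}^2+Ca^2\left(c+S(t_n)+|v_n|\right)^{2q+2}.
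\]
If $C$ is large enough, Assumption \ref{a:growth} shows that
\begin{equation}
\label{e:onestep}
  \norm{e_n}\le c+S(t_n)\quad\Longrightarrow\quad
  \norm{\tilde e_{n+1}}^2\le e^{-\alpha a_{n+1}}\norm{e_n}^2+\eps_n(c).
\end{equation}
Since $\E[\eps_n(c)]=O(a_{n+1}^2)$, a.s.\ $\sum_n\eps_n(c)<\infty$ for every
$c$.

\item Suppose that there are finitely many truncations. Then $X_n$ is bounded,
so the hypothesis of \eqref{e:onestep} holds for some $c$ and all $n$. Also,
$e_n=\tilde e_n$ for large $n$. As $\sum a_n=\infty$, it follows that $e_n\to0$
a.s.\ on this event.

\item Let $A$ be the event that there are infinitely many truncations, and let
$\delta_k=\sum_{j\ge k}\eps_j(0)$. Consider a truncation at an index $k$ so
large that $\delta_k\le1$. Then $\norm{e_k}\le r_0+\norm{m_k}$. Induction on
$n$, using \eqref{e:onestep} with $c=0$, gives
\begin{equation}
\label{e:excursion}
  \norm{e_n}^2\le e^{-\alpha(t_n-t_k)}(r_0+\norm{m_k})^2
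  +\sum_{j=k}^{n-1}\eps_j(0)\le S(t_n)^2
\end{equation}
for all $n\ge k$ before the next truncation. At the next truncation, the same
bound holds for $\tilde e_n$. Therefore every sufficiently late truncation index
$k$ satisfies
\begin{equation}
\label{e:rare}
  r_{\sigma_k-1}\le\|\tilde X_k\|\le2S(t_k).
\end{equation}

\item Let $k(n)$ be the last truncation index not exceeding $n$, and fix $T$.
We distinguish the cases $t_n-t_{k(n)}\ge T$ and $t_n-t_{k(n)}<T$. By
\eqref{e:S}, \eqref{e:excursion} and \eqref{e:rare}, a.s.\ on $A$, for all large
$n$,
\[
  \norm{e_n}^2\le S_T(t_n)^2+\delta_{k(n)}
  \quad\text{or}\quad
  2e^{\alpha T/2}S(t_n)\ge r_{\sigma_n-1}.
\]
On $A$, we have $\delta_{k(n)}\to0$ and $r_{\sigma_n-1}\to\infty$. The laws of
$S(t_n)$ and $S_T(t_n)$ do not depend on $n$. Hence, for any $\eps>0$,
\[
  \limsup_{n\to\infty}\Prob\left(A\cap\{\norm{e_n}>2\eps\}\right)
  \le\Prob(S_T(0)>\eps).
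\]
Letting $T\to\infty$ proves that $e_n\to0$ in probability. Weak convergence
follows, as $u_n-u(t_n)=e_n$. Finally, $\E|\varphi(u_k)-\varphi(u(t))|\to0$
uniformly over $t\in[t_k,t_{k+1}]$, so the last claim follows from the ergodic
theorem for $u(t)$.\qedhere
\end{enumerate}
\end{proof}

\section{Relative Entropy of the Limit}
\label{s:kl}

Our bounds are expressed through the function
\begin{equation}
  \Lambda(\lambda)=\lambda J_\star
  +\log\E^{\nu_\star}\left[\left(\frac{d\mu}{d\nu_\star}\right)^{\lambda}\right],
  \qquad\lambda\ge0 .
\end{equation}
It satisfies $\Lambda(0)=0$ and $\Lambda(1)=J_\star$. By Jensen's inequality,
$\Lambda(\lambda)>0$ for $\lambda>0$, unless $\mu=\nu_\star$.

\begin{thm}
\label{t:entropy}
Let Assumptions \ref{a:growth} and \ref{a:convex} hold.
\begin{enumerate}[\upshape (a)]
\item If $\Phi$ is convex, then for every $\kappa>0$,
\[
  \calR(\mu_\kappa||\mu)\le\Lambda(1)-2\Lambda(\kappa^{-1})+\Lambda(\kappa^{-2})
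  \le(1-\kappa^{-2})^2J_\star .
\]
\item For any $\theta\in[0,1)$ and every $\kappa\ge1$,
\[
  \calR(\mu_\kappa||\mu)\le J_\star-\Lambda(\kappa^{-1}).
\]
In particular, $\mu_1=\mu$, and $\calR(\mu_\kappa||\mu)<J_\star$ unless
$\mu=\nu_\star$.
\item $\E\norm{m(0)-m_\star}\le C(1+\kappa)^{-1/2}$, with $C$ independent of
$\kappa$. In particular, $\mu_\kappa\to\nu_\star$ weakly as $\kappa\to\infty$.
\end{enumerate}
\end{thm}

We first move $m_\star$ to the origin. Let $\ell=-\E[\Phi'(m_\star+v)]\in\calB^*$.
Since $J'(m_\star)=0$, we have $\ell(h)=\inner{m_\star}{h}$ on $\calH^1$. By the
Cameron-Martin formula, translating $\mu$ by $-m_\star$ replaces $\Phi$ by
$\Phi(m_\star+\bullet)+\ell$. This potential satisfies the same assumptions, and
its stationary solution is $m(t)-m_\star$. For the rest of this section we may
therefore assume that
\begin{equation}
\label{e:centered}
  m_\star=0,\quad \nu_\star=\mu_0,\quad \E[G(v)]=0,\quad
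  \Lambda(\lambda)=\log\E\left[e^{-\lambda(\Phi(v)-\E[\Phi(v)])}\right].
\end{equation}

With this normalization, it is easy to see that independent samples give no
improvement. The next statement applies to each iterate of \eqref{e:rm} when
$\kappa=\infty$.

\begin{prop}
\label{p:fresh}
Let $\Phi$ be convex, and let $X$ be a bounded random element of $\calH^1$,
independent of $v\sim\mu_0$. Then the law $\nu$ of $X+v$ has
$\calR(\nu||\mu)\ge J_\star$.
\end{prop}

\begin{proof}
By convexity and \eqref{e:centered},
$\E[\Phi(X+v)]\ge\E[\Phi(v)]+\E\inner{G(v)}{X}=\E[\Phi(v)]$. Thus
$\calR(\nu||\mu)=\calR(\nu||\mu_0)+\E[\Phi(X+v)]+\log Z_\mu\ge J(0)$.
\end{proof}

To explain the proof of Theorem \ref{t:entropy}, put $s=1/\kappa$, and let
$\pi_\lambda$ be the tempered probability measure proportional to
$e^{-\lambda\Phi}\mu_0$. Adding the equations for $m$ and $v$ gives
\[
  du=-\kappa\left(u+sG(u)-(1-s)m\right)dt+\sqrt{2\kappa}\,d\tilde w,
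\]
for a Wiener process $\tilde w$ with covariance $C_0$. Without the term in $m$,
this is the Langevin equation for $\pi_s$. So if $m$ is small, $\mu_\kappa$ is
close to $\pi_s$, which lies between $\nu_\star$ and $\mu$ when $\kappa>1$. If
$m$ is large, an energy identity shows that the mean of $\Phi$ has dropped by
enough to compensate.

From here on, $m,v,u$ denote values at time zero, and
\begin{equation}
  M=\E\norm{m}^2,\qquad \Delta=\E[\Phi(v)]-\E[\Phi(u)].
\end{equation}
Whenever $\Lambda(\lambda)<\infty$, we have
\begin{equation}
\label{e:D}
  D(\lambda)\equiv\calR(\mu_\kappa||\pi_\lambda)
  =\calR(\mu_\kappa||\mu_0)-\lambda\Delta+\Lambda(\lambda)\ge0 .
\end{equation}
The quantity to be estimated is $D(1)$.

\subsection{Energy and Entropy Estimates}

The first estimate is a stationary form of the regret bound for online gradient
descent \cite{Zinkevich}.

\begin{lem}
\label{l:energy}
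$(1-\theta/2)M\le\Delta$.
\end{lem}

\begin{proof}
Since $\E\norm{m(t)}^2$ is constant, \eqref{e:ode} gives
$\E\inner{m}{m+G(u)}=0$. Now take expectations in
$\Phi(v)\ge\Phi(u)-\inner{G(u)}{m}-\frac\theta2\norm{m}^2$.
\end{proof}

For the second estimate, we need a transport inequality. Given probability
measures $\nu$ and $\pi$ on $\calB$, let $W(\nu,\pi)^2$ be the infimum of
$\E\norm{x-y}^2$ over couplings $x\sim\nu$, $y\sim\pi$. Let $P_h\nu$ be the law
of $e^{-h}x+\sqrt{1-e^{-2h}}\,\xi$, with $\xi\sim\mu_0$ independent of $x$. The
following facts are known; see \cite{FSS} for the theory on Wiener space. We
include the reduction to finite dimensions.

\begin{lem}
\label{l:evi}
Let $\nu$ and $\pi$ have finite second moments in $\calB$, with
$\calR(\pi||\mu_0)<\infty$. The infimum defining $W(\nu,\pi)$ is attained,
$W(\pi,\mu_0)^2\le2\calR(\pi||\mu_0)$, and for $h>0$,
\begin{equation}
\label{e:evi}
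\begin{split}
  (e^h-1)\calR(P_h\nu||\mu_0)&+\tfrac12e^hW(P_h\nu,\pi)^2\\
  &\le(e^h-1)\calR(\pi||\mu_0)+\tfrac12W(\nu,\pi)^2 .
\end{split}
\end{equation}
\end{lem}

\begin{proof}
First let $\mu_0$ be the standard Gaussian on $\R^N$. The bound on
$W(\pi,\mu_0)$ is Talagrand's inequality \cite{Talagrand}. By
\cite[Chapter 11]{AGS}, $\calR(P_t\nu||\mu_0)$ is nonincreasing, and the
evolution variational inequality
\[
  \tfrac12\tfrac{d}{dt}W(P_t\nu,\pi)^2+\tfrac12W(P_t\nu,\pi)^2
  \le\calR(\pi||\mu_0)-\calR(P_t\nu||\mu_0)
\]
holds for almost every $t>0$. Multiplying by $e^t$ and integrating gives
\eqref{e:evi}.

In general, let $Q_N:\calB\to\R^N$ give the first $N$ normalized
Karhunen-Lo\`eve coordinates. This map is continuous, commutes with $P_h$, and
sends $\mu_0$ to the standard Gaussian. The Euclidean norm of $Q_Nx$ increases
to $\norm{x}$, and the relative entropies of the projected measures increase to
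those of the full measures. It remains to check the same for $W$. The projected
distances $W_N$ increase, and are at most $W$. Lift an optimal coupling of the
$N$th projections to a coupling of the full measures. These lifts have fixed
marginals, so a subsequence converges weakly. Under the limit,
$\E|Q_j(x-y)|_{\R^j}^2\le\sup_NW_N^2$ for each $j$. Letting $j\to\infty$ shows
that $W=\sup_NW_N$, and that the limit is an optimal coupling.
\end{proof}

We apply \eqref{e:evi} after one explicit drift step. This device was used by
Durmus, Majewski and Miasojedow \cite{DMM} for the Langevin algorithm. Here it
lets us avoid any regularity theory for $\mu_\kappa$.

\begin{prop}
\label{p:tempered}
If $s\theta<1$, then $\Lambda(s)<\infty$ and
\[
  D(s)\le\frac{(1-s)^2}{2(1-s\theta)}\,M .
\]
\end{prop}

\begin{proof}
There are four steps.
\begin{enumerate}[\upshape 1.]
\item For large $L$, let $\pi$ be the probability measure proportional to
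$e^{-s\Phi(x)}1_{|x|\le L}\,\mu_0(dx)$. Its density is bounded, so
$\calR(\pi||\mu_0)$ and $W(\pi,\mu_0)$ are finite. Also
$W(\mu_\kappa,\mu_0)^2\le M$. Hence $W_0=W(\mu_\kappa,\pi)$ is finite. Enlarging
the probability space, choose $y\sim\pi$ with $\E\norm{u-y}^2=W_0^2$.

\item Let $b=(1-s)m-sG(u)$, and let $\nu_h$ be the law of $u+hb$. Then
\begin{equation}
\label{e:Wupper}
  W(\nu_h,\pi)^2\le W_0^2+2h\,\E\inner{u-y}{b}+h^2\,\E\norm{b}^2 .
\end{equation}
Write $v(sh)=e^{-h}v+\sqrt{1-e^{-2h}}\,\xi$. By Lemma \ref{l:stationary},
$\xi\sim\mu_0$ is independent of $(m,v)$. Thus $P_h\nu_h$ is the law of
\[
  v(sh)+e^{-h}(m+hb).
\]
Since $b-m=-sF(m,v)$, \eqref{e:consistency} shows that $e^{-h}(m+hb)$ differs
from $m(sh)$ by $O(h^{3/2})$ in $L^2(\Prob;\calH^1)$. As $u(sh)\sim\mu_\kappa$,
we conclude that $W(P_h\nu_h,\mu_\kappa)=o(h)$. By the triangle inequality,
\begin{equation}
\label{e:Wlower}
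  e^hW(P_h\nu_h,\pi)^2=(1+h)W_0^2+o(h).
\end{equation}

\item Insert \eqref{e:Wupper} and \eqref{e:Wlower} in \eqref{e:evi}, divide by
$e^h-1$, and let $h\to0$. Since $P_h\nu_h\to\mu_\kappa$ weakly, lower
semicontinuity of relative entropy gives
\begin{equation}
\label{e:variational}
  \calR(\mu_\kappa||\mu_0)\le\calR(\pi||\mu_0)+\E\inner{u-y}{b}-\tfrac12W_0^2 .
\end{equation}

\item We have $y-u\in\calH^1$ a.s. By Cauchy-Schwarz and Assumption
\ref{a:convex},
\[
  \E\inner{u-y}{b}\le|1-s|\sqrt M\,W_0+s\,\E[\Phi(y)-\Phi(u)]
  +\tfrac{s\theta}{2}W_0^2 .
\]
Substitute this in \eqref{e:variational} and maximize over $W_0$. This yields
\[
  \calR(\mu_\kappa||\mu_0)+s\,\E[\Phi(u)]
  \le\calR(\pi||\mu_0)+s\,\E^\pi[\Phi]+\frac{(1-s)^2M}{2(1-s\theta)} .
\]
The first two terms on the right sum to $-\log\E[e^{-s\Phi(v)}1_{|v|\le L}]$,
which decreases to $s\,\E[\Phi(v)]-\Lambda(s)$ as $L\to\infty$. Hence
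$\Lambda(s)$ is finite, and the claim follows from \eqref{e:D}.\qedhere
\end{enumerate}
\end{proof}

The last ingredient is a convexity theorem of Chen.

\begin{lem}
\label{l:chen}
If $\Phi$ is convex, then $\phi(\lambda)=\Lambda(\lambda)/\lambda$ is finite and
concave on $(0,\infty)$, and $\phi(\lambda)/\lambda$ is nonincreasing.
\end{lem}

\begin{proof}
By \cite[Theorem 1]{Chen}, if $f$ is convex and Lipschitz on $\R^N$ and $g$ is a
standard Gaussian vector, then $t\mapsto t^{-1}\log\E[e^{tf(g)}]$ is convex on
$\R$. Taking $t=-\lambda$, the function
$\lambda^{-1}\log\E[e^{-\lambda f(g)}]$ is concave for $\lambda>0$. Let $\Phi_N$
be the maximum of the tangent affine functions of $\Phi$ at the first $N$ points
of a dense sequence in $\calB$. Then $\Phi_N(v)$ has the form $f(g)$, and
$\Phi_N$ increases to $\Phi$. Since $e^{-\lambda\Phi_1(v)}$ is integrable,
dominated convergence shows that $\phi$ is finite and concave. The last claim
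holds for any nonnegative concave function on $(0,\infty)$.
\end{proof}

\subsection{Proof of the Entropy Bounds}

\begin{proof}[Proof of Theorem \ref{t:entropy}]
There are four steps.
\begin{enumerate}[\upshape 1.]
\item Let $\theta=0$. Proposition \ref{p:tempered} and Lemma \ref{l:energy} give
$2D(s)\le(1-s)^2\Delta$. On the other hand, \eqref{e:D} gives the identity
\[
  D(1)+D(s^2)=2D(s)-(1-s)^2\Delta+\Lambda(1)-2\Lambda(s)+\Lambda(s^2).
\]
Since $D(s^2)\ge0$, the first inequality in (a) follows.

\item We have $s=\frac{s}{1+s}\cdot1+\frac{1}{1+s}\cdot s^2$, so Lemma
\ref{l:chen} gives $(1+s)\phi(s)\ge s\phi(1)+\phi(s^2)$. Therefore
\begin{align*}
  \Lambda(1)-2\Lambda(s)+\Lambda(s^2)&=\phi(1)-2s\phi(s)+s^2\phi(s^2)\\
  &\le\left(1-\frac{2s^2}{1+s}\right)\phi(1)
  +\frac{s(s+2)}{1+s}\,(s-1)\phi(s^2).
\end{align*}
By the same lemma, $(s-1)\phi(s^2)\le(s-1)s^2\phi(1)$, both for $s\le1$ and for
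$s\ge1$. After this substitution, the right side equals $(1-s^2)^2\phi(1)$. As
$\phi(1)=J_\star$, this proves (a).

\item Now let $\theta\in[0,1)$ and $s\le1$. Then $1-s\le(1-s\theta)(2-\theta)$
and $\Delta\ge0$. By Proposition \ref{p:tempered} and Lemma \ref{l:energy},
\[
  D(s)\le\frac{(1-s)^2\Delta}{(1-s\theta)(2-\theta)}\le(1-s)\Delta .
\]
Hence $D(1)=D(s)-(1-s)\Delta+\Lambda(1)-\Lambda(s)\le J_\star-\Lambda(s)$, which
is (b).

\item For (c), let $z(t)=-\int_{-\infty}^te^{-(t-\tau)}G(v(\tau))\,d\tau$. Its
moments are bounded uniformly in $\kappa$. Since $\E[G(v)]=0$, the spectral gap
of the Ornstein-Uhlenbeck process gives
\[
  \E\inner{G(v(\tau))}{G(v(\tau'))}\le e^{-\kappa|\tau-\tau'|}\,\E\norm{G(v)}^2 .
\]
Integrating, $\E\norm{z}^2\le(1+\kappa)^{-1}\E\norm{G(v)}^2$. Along the
trajectories,
\[
  \tfrac{d}{dt}(m-z)=-[F(m,v)-F(z,v)]-[G(z+v)-G(v)].
\]
By \eqref{e:monotone}, stationarity and Assumption \ref{a:growth},
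\[
  \E\norm{m-z}\le\alpha^{-1}\E\norm{G(z+v)-G(v)}\le C(\E\norm{z}^2)^{1/2}.
\]
This proves (c).\qedhere
\end{enumerate}
\end{proof}

\section{Examples}
\label{s:examples}

\subsection{Scalar Problem}

In this subsection, $\calB=\R$ and $\mu_0=N(0,1)$.

\subsubsection{Gaussian Case}

Let $\Phi(x)=\frac12(p-1)x^2$ with $p>0$, so that $\mu=N(0,1/p)$ and
$\nu_\star=N(0,1)$. Equation \eqref{e:ode} reads $\dot m=-pm-(p-1)v$, and its
stationary second moments are
\[
  \E[mv]=-\frac{p-1}{p+\kappa},\qquad \E[m^2]=\frac{(p-1)^2}{p(p+\kappa)}.
\]
Therefore
\[
  \mu_\kappa=N\left(0,\frac{1+p\kappa}{p(p+\kappa)}\right).
\]
The variance moves monotonically from that of $\mu$ to that of $\nu_\star$ as
$\kappa$ runs from $1$ to $\infty$.

This example also shows what is gained by taking $\kappa>1$. Since
$\dot m=v-pu$, the variance of $T^{-1}\int_0^Tu\,dt$ is asymptotic to
$2/(\kappa p^2T)$. This is smaller than for the exact sampler by a factor of
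$\kappa$. The stability restriction on the steps, $a_n<2/p$, does not depend on
$\kappa$.

\subsubsection{Convex Case: A Lower Bound}

The factor in \eqref{e:main} is optimal up to $(1+\kappa^{-1})^2$, which is at
most $4$ for $\kappa\ge1$.

\begin{prop}
\label{p:lower}
For every $\kappa>0$, the supremum of $\calR(\mu_\kappa||\mu)/J_\star$ over the
potentials $\Phi(x)=\delta x^{2j}$, with $\delta>0$ and $j\in\mathbb{N}$, is at
least $(1-\kappa^{-1})^2$.
\end{prop}

\begin{proof}
By symmetry, $m_\star=0$. Let $V(x)=x^{2j}$, and let
$\omega_k=(\E[V^{(k)}(v)])^2/k!$ be the squared norm of its $k$th Hermite
component. The variance of $V(v)$ is $\Omega=\sum_{k\ge1}\omega_k$. We take two
limits in turn.
\begin{enumerate}[\upshape 1.]
\item Fix $j$ and let $\delta\to0$. By \eqref{e:Y}, $m=O(\delta)$ in every
$L^p(\Prob)$. Solving \eqref{e:ode} by variation of constants, we get, in the
same sense,
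\[
  m=-\delta\int_0^\infty e^{-\tau}V'(v(-\tau))\,d\tau+O(\delta^2).
\]
Mehler's formula gives
$\E[V'(v(0))V'(v(-\tau))]=\sum_{k\ge1}k\omega_ke^{-(k-1)\kappa\tau}$. Since
$\Delta=-\delta\,\E[V'(v)m]+O(\delta^3)$,
\[
  \Delta=c_j\Omega\delta^2+O(\delta^3),\qquad
  c_j=\sum_{k\ge1}\frac{\omega_k}{\Omega}\,\frac{k}{1+(k-1)\kappa}.
\]
Also, $\Lambda(\lambda)=\frac12\lambda^2\Omega\delta^2+O(\delta^3)$ for fixed
$\lambda\ge0$. By \eqref{e:D},
\begin{align*}
  D(1)\ge D(1)-D(c_j)&=\Lambda(1)-\Lambda(c_j)-(1-c_j)\Delta\\
  &=\tfrac12(1-c_j)^2\Omega\delta^2+O(\delta^3).
\end{align*}
Dividing by $J_\star=\Lambda(1)$, the supremum is at least $(1-c_j)^2$.

\item Now let $j\to\infty$. We have
\[
  \omega_k\le(2j)^{2k}\,((2j-1)!!)^2,\qquad
  \frac{\Omega}{((2j-1)!!)^2}=\prod_{i=1}^j\frac{2j+2i-1}{2i-1}-1\ge2^j-1 .
\]
So $\omega_k/\Omega\to0$ for each fixed $k$. The sequence $k/(1+(k-1)\kappa)$
tends to $1/\kappa$, and hence so does $c_j$.\qedhere
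\end{enumerate}
\end{proof}

In particular, recycling too slowly can do harm. For each $\kappa<1/2$, there is
a convex potential for which $\mu_\kappa$ is worse than $\nu_\star$.

\subsubsection{Nonconvex Case}

With independent samples, it is the convexity of $J$ that matters. With
recycled samples this is not enough, as a thin, high barrier shows. Let
$\chi\ge0$ be smooth, even, supported in $[-1,1]$ and nondecreasing on $[-1,0]$,
with $\chi'\ge1$ on $[-\frac23,-\frac13]$. For large $H$, take
\begin{equation}
\label{e:barrier}
  \Phi(x)=H\chi(H^2x).
\end{equation}
Since $\Phi\ge0$ and $\int\Phi\,dx=O(1/H)$, we have $Z_\mu\to1$, $J_\star\to0$,
and $J''\to1$ uniformly as $H\to\infty$. The convergence theorem of \cite{SW}
thus applies.

The pair $(m,v)$ defined by \eqref{e:ode} is a Feller process, and the strip
$|m|\le\sup|\Phi'|$ is invariant and attracting. By the Krylov-Bogoliubov
theorem, there is an invariant measure, and every invariant measure lives on
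this strip. Let $\mu_\kappa$ be the law of $m+v$ under any one of them.

\begin{prop}
\label{p:barrier}
For \eqref{e:barrier} and every $\kappa>1$,
$\liminf_{H\to\infty}\calR(\mu_\kappa||\mu)>0$. Hence
$\calR(\mu_\kappa||\mu)/J_\star\to\infty$.
\end{prop}

\begin{proof}
There are three steps.
\begin{enumerate}[\upshape 1.]
\item Stationarity of $M=\E[m^2]$ and of $\E[mv]$ gives
\[
  \E[m\Phi'(u)]=-M,\qquad \E[v\Phi'(u)]=-(1+\kappa)\E[mv].
\]
The sum of the left sides is nonpositive, because $x\Phi'(x)\le0$. So
$\E[mv]\ge-M/(1+\kappa)$, and
\begin{equation}
\label{e:virial}
  \E[u^2]=1+M+2\E[mv]\ge1+\frac{\kappa-1}{\kappa+1}M .
\end{equation}

\item Let $A$ be the event that $v(0)\le-2$, $v(1)\ge2$, and
\[
  |v(t)|\le L,\quad|v(t)-v(t')|\le L|t-t'|^{4/9}\quad\text{for }t,t'\in[0,1].
\]
Fix $L$ so that $\Prob(A)>0$. This probability does not depend on $H$. Suppose
that $A$ occurs and that $|m(0)|,|m(1)|\le1$. Then $u(0)\le-1$ and $u(1)\ge1$.
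So there is a time interval, of length $\tau>0$, during which $u$ stays in
$H^{-2}[-\frac23,-\frac13]$ and crosses it from left to right. During this time,
$|m|\le L+1$ and $\Phi'(u)\ge H^3$, so $\dot m\le-H^3/2$ for large $H$. The
increment of $v=u-m$ is then at least
\[
  \frac{1}{3H^2}+\frac{H^3\tau}{2}
  \ge\frac13(H^{-2})^{5/9}(H^3\tau)^{4/9}=\frac13H^{2/9}\tau^{4/9}.
\]
For large $H$, this contradicts the definition of $A$. Hence
$\Prob(A)\le2\,\Prob(|m|>1)\le2M$.

\item By \eqref{e:virial}, $\E[u^2]\ge1+c$ for all large $H$, with $c>0$
independent of $H$. Among laws with a given second moment, the centered Gaussian
minimizes $\calR(\bullet||\mu_0)$. Since $\Phi\ge0$,
\[
  \calR(\mu_\kappa||\mu)\ge\calR(\mu_\kappa||\mu_0)+\log Z_\mu
  \ge\tfrac12\left(c-\log(1+c)\right)+\log Z_\mu .
\]
The last term tends to zero.\qedhere
\end{enumerate}
\end{proof}

\subsection{Path Space Problem}

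Let $\mu_0$ be the Brownian bridge in $\R^d$ on $[0,1]$. Then $\calH^1=H^1_0$,
and we take $\calB$ to be the continuous paths vanishing at both ends. With
$\gamma$ the linear interpolant of the boundary data, let
\[
  \Phi(u)=\eps^{-1}\int_0^1V(\gamma(x)+u(x))\,dx .
\]
Assumption \ref{a:growth} holds if $V\in C^2$ is bounded below and $V''$ grows
at most polynomially. If $V''\ge-\beta I$ with $0\le\beta<\pi^2\eps$, the
Poincar\'e inequality gives Assumption \ref{a:convex} with
$\theta=\beta/(\pi^2\eps)$.

The quartic example of \cite{SW}, $V(y)=\frac12y^2+\frac14y^4$, is convex. For
every $\eps$ and all boundary data, the rate $\kappa=2$ therefore reduces the
relative entropy to at most $\frac{9}{16}J_\star$, and $\kappa=\sqrt2$ reduces
it to at most $\frac14J_\star$. The same factors hold for every Galerkin
discretization. For the double well, $V(y)=\frac14(4-y^2)^2$, Theorem
\ref{t:entropy}(b) applies when $\eps>4/\pi^2$. It does not cover the value
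$\eps=0.01$ used in \cite{SW}.

\section{Discussion}
\label{s:disc}

The refresh rate of the samples determines what RM computes. Independent samples
give the best fit Gaussian, and a rate equal to the step size gives the target.
For uniformly log-concave targets, every rate in between improves on the best
fit Gaussian, and for convex potentials it does so by a universal factor.

We have not determined the optimal factor. By Theorem \ref{t:entropy} and
Proposition \ref{p:lower}, it lies between $(1-\kappa^{-1})^2$ and
$(1-\kappa^{-2})^2$. Nor do we know whether $\calR(\mu_\kappa||\mu)$ is monotone
for $\kappa\ge1$.

Our entropy bounds concern the limit $\mu_\kappa$, to which we have proved only
weak convergence. Choosing $\kappa$ for a given computational budget would
require estimates at finite $n$, balancing the bias in \eqref{e:main} against
the reduction in variance seen in the Gaussian example.

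\end{document}
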